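\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Drop}{\mathrm{Drop}}
\newcommand{\Var}{\mathrm{Var}}

\title{How Much Can Longer Context Hurt a Perfect Language Model?\\
\large Sharp Limits for Exact-Match Accuracy under Token-wise Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Downstream accuracy often peaks at a finite context length. Shi et al.\ explain the peak as a balance between a falling Bayes Risk and a rising Approximation Loss. We determine how far accuracy can fall when the Approximation Loss is zero, that is, when the model is the true conditional distribution. We consider exact-match accuracy, decoders that apply one fixed rule at every token, and the worst case over tasks and answer lengths. We prove that (1) on full-support distributions, sampling at temperature one is the only such decoder that context can help and can never hurt; (2) greedy, top-$p$, min-$p$ and every temperature below one can lose $25$ percentage points or more, and we find the exact set of limiting accuracy pairs; (3) the limiting greedy error curves are exactly those that never more than double, and a larger rise forces an Approximation Loss that we compute exactly; and (4) at temperature $\tau\le1/2$, context that lowers the Bayes Risk by at most $\varepsilon$ causes a worst-case drop of order $\min\{1,\varepsilon/\tau^2\}$. We also construct a task that satisfies the three Intrinsic Entropy assumptions of Shi et al.\ exactly, and on which the true model has any prescribed optimal context length under greedy decoding.
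\end{abstract}

\section{Introduction}

Language models often answer less accurately when shown more text \citep{levy,ruler}. \citet{shi} study this by splitting Cross Entropy into two parts. The \textbf{Bayes Risk} is the loss of the true conditional distribution, called the Bayes Model. It falls with context length, linearly in a quantity they call Intrinsic Entropy. The \textbf{Approximation Loss} is the divergence of the actual model from the Bayes Model. They extend this account to downstream accuracy, and read a fall in accuracy as evidence that the model has stopped approximating the Bayes Model (their Section 3.2 and Appendix A). Their illustration is a fall from $95\%$ to $90\%$.

Accuracy, however, is measured after decoding. It is known that the usual decoders can miss the most probable answer \citep{dwh,trauger}. That fact compares two decoders on one distribution. Here we need to compare one decoder with itself as it receives more information. \textbf{We ask how far the account of Shi et al.\ can be carried from Cross Entropy to accuracy.}\footnote{Appendix~\ref{app:related} discusses earlier work and the ideas we borrow from it.}

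We answer this for exact-match accuracy and for decoders that apply the same rule to every next-token distribution. Answers may have any length. \textbf{We prove the following.}
\begin{itemize}
\item \textbf{The account carries over for essentially one decoder.} On full-support distributions, a decoder under which context never hurts the Bayes Model either samples at temperature one or gains nothing from context. No continuity or symmetry of the rule is assumed (Theorem~\ref{thm:unique}).
\item \textbf{For common decoders the failure is large.} For every decoder that suppresses rare deviations from a nearly certain token, we find the exact worst-case drop. It is at least $1/4$. Thus the worst case is $0$ at temperature $1$ and at least $25$ points at temperature $0.999$ (Theorem~\ref{thm:drop}).
\item \textbf{For greedy decoding, the diagnostic has an optimal form.} An error curve alone certifies an Approximation Loss bounded away from zero exactly when the error more than doubles. We give the best possible bound in terms of two error rates. The fall from $95\%$ to $90\%$ lies on the threshold (Theorem~\ref{thm:greedy}).
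\item \textbf{At temperatures $0<\tau\le1$, Bayes Risk controls the drop.} The drop is at most $4/\tau^2$ times the decrease in Bayes Risk, whatever the vocabulary and answer length. The order is optimal for $\tau\le1/2$ (Theorem~\ref{thm:info}).
\end{itemize}

\section{Definitions and Results for the Decoded Bayes Model}

\subsection{Preliminaries}

\subsubsection{Preliminary: Tasks and Losses}

Fix a finite vocabulary $\V\supseteq\{0,1\}$. A \emph{task} is a joint law of an answer $Y\in\V^m$, a query $X_0$, and context items $X_1,X_2,\dots$, each with countably many values. The item $X_l$ is a token or passage at distance $l$. The Bayes Model $P_l$ is the law of $Y$ given $X_0,\dots,X_l$. For a model $Q_l$ that sees the same items,
\[
R_{Bayes}(l)=\E\,H(P_l),\qquad L_{Approx}(l)=\E\,D_{KL}(P_l\,\|\,Q_l).
\]
By the chain rule, these are the next-token quantities of \citet{shi} summed over the answer. Logarithms are natural, $h$ is the binary entropy, and $\mathbf 1_y$ is the point mass at $y$.

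\subsubsection{Preliminary: Decoders}

A \emph{decoder} is any map $\rho:\Delta(\V)\to\Delta(\V)$, where $\Delta$ denotes the probability simplex. Run on $P\in\Delta(\V^m)$, it has output law and accuracy
\[
P^\rho(y)=\prod_{t=1}^m\rho_{y_t}\bigl(P(\cdot\mid y_{<t})\bigr),
\qquad A(P)=\sum_yP(y)P^\rho(y).
\]
Conditionals after a prefix of probability zero are taken to be uniform. The Bayes Model has accuracy $\Acc(l)=\E\,A(P_l)$. We write $\Drop(\rho)$ for the supremum of $\Acc(l)-\Acc(l')$ over all tasks and all $l<l'$.

Temperature $\tau$ means $\rho_i(p)\propto p_i^\beta$ with $\beta=1/\tau$. Greedy decoding picks a most likely token. Top-$p$ with threshold $\theta\in(0,1)$ keeps a smallest set of most likely tokens with mass at least $\theta$ \citep{topp}. Min-$p$ with threshold $\theta\in(0,1)$ keeps the tokens with $p_i\ge\theta\max_jp_j$ \citep{minp}. Both then renormalize. Ties are broken by any fixed rule.

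\subsubsection{Preliminary: Outline}

The rest of this section determines which decoders can be hurt by context, and by how much. Section~\ref{sec:deduction} relates the drop to Approximation Loss and Bayes Risk. Section~\ref{sec:synthetic} gives an explicit task. Theorems 1 to 4 are proved in Appendices A to D.

\subsection{Decoders that Context Cannot Hurt: a Convexity Perspective}

Call a task \emph{positive} if every $P_l$ has full support. Call $\rho$ \emph{context-monotone} if $\Acc(l)$ is nondecreasing on every positive task. Let $\Delta^\circ$ be the interior of $\Delta(\V)$. Call $\rho$ \emph{trivial} if it is constant on $\Delta^\circ$, or if $\sum_ip_i\rho_i(p)=1/|\V|$ throughout $\Delta^\circ$. The first kind ignores the model and the second always performs at chance. For both, $\Acc(l)$ is constant on positive tasks.

\begin{theorem}[Uniqueness of temperature one]\label{thm:unique}
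A decoder is context-monotone if and only if it is trivial or $\rho(p)=p$ on $\Delta^\circ$.

For every other decoder there are $m_0$ and $r<1$ with the following property. For every $n$, some positive task with binary context items and answer length $m_0n$ has $\Acc(l)=r^l\Acc(0)>0$ for $0\le l\le n$.
\end{theorem}

The theorem depends on answers having several tokens. For $m=1$, context never hurts at any temperature $\tau\ge1$. Indeed, $A(p)=\sum_ip_i^{1+\beta}/N(p)^\beta$ with $N(p)=(\sum_jp_j^\beta)^{1/\beta}$ concave, and $x^{1+\beta}/z^\beta$ is jointly convex and nonincreasing in $z$. So $A$ is convex and Jensen's inequality applies.

For long answers we use a single context bit. Along one answer, the posterior of that bit is made to travel slowly around a closed loop. The loop can be arranged to lower that answer's contribution under \emph{both} values of the bit, unless $p_i\rho_i(p)$ is a multiple of one fixed power of $p_i$. Normalization then leaves only the powers $1$ and $2$.

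\subsection{The Exact Worst-Case Drop}

Call $\rho$ \emph{confident} if, for every token $i$, we have $\rho(\mathbf 1_i)=\mathbf 1_i$ and $1-\rho_i(p)=o(1-p_i)$ as $p_i\to1$. Greedy, top-$p$, min-$p$ and all temperatures below one are confident. Define
\[
\Gamma_\rho=\bigl\{\bigl(P(y),\,P(y)P^\rho(y)\bigr):m\ge1,\ P\in\Delta(\V^m),\ y\in\V^m\bigr\},
\qquad
f_\rho(a)=\min\{b:(a,b)\in\overline{\mathrm{conv}}\,\Gamma_\rho\}.
\]

\begin{theorem}[Attainable accuracy pairs]\label{thm:drop}
For every decoder, every task and all $l<l'$,
\[
\Acc(l')\ge f_\rho(\Acc(l)).
\]
If $\rho$ is confident, the closure of the set of pairs $(\Acc(0),\Acc(1))$ over all tasks is $\{(a,b)\in[0,1]^2:b\ge f_\rho(a)\}$, and
\[
\Drop(\rho)=\sup_{(x,z)\in\Gamma_\rho}(x-z)\ge\frac14 .
\]
The values in Table~\ref{tab:drop} hold for every vocabulary.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
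Decoder & $\Drop(\rho)$ & Lower boundary $f_\rho$\\
\midrule
Greedy & $1/2$ & $\max\{2a-1,0\}$\\
Temperature $0<\tau<1$ & $\max_x x(1-r_\beta(x))$ & convex envelope of $x\,r_\beta(x)$\\
Temperature $\tau\uparrow1$ & tends to $1/4$ & tends to $a^2$\\
Temperature $\tau=1$ & $0$ & \\
Temperature $\tau\downarrow1$ & $\liminf\ge1/32$ & \\
Top-$p$ with $\theta\ge3/4$; min-$p$ with $\theta\le1/4$ & $1/4$ & \\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case loss of accuracy from longer context, at zero Approximation Loss.} Here $r_\beta(x)=x^\beta/(x^\beta+(1-x)^\beta)$. The worst case is discontinuous at $\tau=1$ from both sides.}
\label{tab:drop}
\end{table}

In the extremal tasks, the answer usually follows one template and may leave it at one uncertain place. Without the distant context this risk is spread thinly over many places, so a confident decoder ignores it and outputs the template. The distant context says where the risk lies. The decoder now sees a real alternative at that place, and takes it.

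\section{Deduction: What a Drop in Accuracy Certifies}\label{sec:deduction}

\subsection{Approximation Loss from Greedy Error Curves}

\begin{theorem}[Greedy decoding]\label{thm:greedy}\leavevmode
\begin{enumerate}
\item A vector $(e_1,\dots,e_L)\in[0,1]^L$ is a limit of greedy error curves $(1-\Acc(l))_{l=1}^L$ of Bayes Models if and only if $e_{l'}\le2e_l$ for all $l<l'$.
\item Suppose an arbitrary model has greedy error $e$ at length $l$ and $e'>2e$ at length $l'>l$. Then
\begin{equation}\label{eq:cert}
L_{Approx}(l')\ge e'\bigl(\log2-h(e/e')\bigr).
\end{equation}
For all $0\le2e<e'\le1$, there are tasks and models whose two errors tend to $e$ and $e'$ while $L_{Approx}(l')$ tends to the right side.
\end{enumerate}
\end{theorem}

Within the factor of two, a perfect model can therefore show any number of peaks, at any positions. A fall from $95\%$ to $90\%$ certifies no positive lower bound on the Approximation Loss. A fall from $95\%$ to $80\%$ certifies about $0.026$ nats per answer, and no more.

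\subsection{Accuracy Drop against Bayes Risk}

\begin{theorem}[Drop per nat]\label{thm:info}
At temperature $0<\tau\le1$, every task and all $l<l'$ satisfy
\[
-\frac{6\,\Delta R}{\tau^2}\le\Acc(l)-\Acc(l')\le\frac{4\,\Delta R}{\tau^2},
\qquad \Delta R=R_{Bayes}(l)-R_{Bayes}(l').
\]
For $\tau\le1/2$ and $\varepsilon>0$, some task with $\Delta R\le\varepsilon$ has a drop of at least $\frac1{60}\min\{1,\varepsilon/\tau^2\}$.
\end{theorem}

This is the form in which the Intrinsic Entropy theory does extend to accuracy. Suppose the Bayes Risk of the answer obeys the laws proposed by \citet{shi}, namely $R_{Bayes}(l)=-kS(l)+\mathrm{Const}=C_0+C/l^\gamma$, where $S$ is the Intrinsic Entropy. Then the Bayes Model satisfies
\[
\Acc(l)-\Acc(l')\le\frac{4k}{\tau^2}\bigl(S(l')-S(l)\bigr)\le\frac{4C}{\tau^2l^\gamma}.
\]

\section{Proof of Concept with a Synthetic Task}\label{sec:synthetic}

\subsection{Points to Establish}

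The extremal tasks above have long answers. We now show that two answer tokens suffice for the following, under greedy decoding and with $L_{Approx}=0$.
\begin{itemize}
\item \textbf{Point 1.} The assumptions of \citet[Section 2.2.1]{shi} hold exactly: $S(l)$ is bounded, strictly increasing, and linear in Bayes Risk with $0<k<1$. The Bayes Risk is an exact power law. Yet accuracy peaks at any prescribed length.
\item \textbf{Point 2.} With position-weighted queries, the peak moves outward as the task puts more weight on distant context, as in their Position-Weighted Ruler-QA1 experiment.
\end{itemize}

\subsection{Construction: the `Position-Weighted Hint' Task}

The context items are independent fair bits. The query $X_0=(T,J)$ is independent of them. It consists of a type $T\in\{+,-\}$ and a position $J\ge1$ of finite entropy. The answer is $00$ with probability $x$, and is $10$ or $11$ with probability $(1-x)/2$ each, where $x$ depends on $T$ and $X_J$ as below. Greedy accuracy is $x$ when $x>1/2$, and $(1-x)/2$ when $x<1/2$.
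\begin{center}
\begin{tabular}{cccccc}
\toprule
$T$ & $x$ if $X_J=0$ & $x$ if $X_J=1$ & $x$ if $X_J$ hidden & Accuracy, hidden & Accuracy, visible\\
\midrule
$+$ & $0.2$ & $0.6$ & $0.4$ & $0.30$ & $0.50$\\
$-$ & $0.4$ & $0.8$ & $0.6$ & $0.60$ & $0.55$\\
\bottomrule
\end{tabular}
\end{center}
As intrinsic representation take $Z_l=(T,J,X_J)$, with $X_J$ replaced by a blank when $J>l$. It determines $P_l$, which is the Predictive Consistency required by \citet{shi}. Let $S(l)$ be its Shannon entropy.

\subsection{Entropy, Bayes Risk and Accuracy}

The answer has entropy $h(x)+(1-x)\log2$. For either type, seeing the hint lowers this on average by $c=(h(0.4)-h(0.2))/2$. Hence
\begin{align*}
S(l)&=S(0)+\Pr(J\le l)\log2,\\
R_{Bayes}(l)&=R_{Bayes}(0)-c\Pr(J\le l),\\
\Acc(l)&=\Acc(0)+0.2\Pr(T=+,\,J\le l)-0.05\Pr(T=-,\,J\le l).
\end{align*}
So $R_{Bayes}=-kS+\mathrm{Const}$ with $k=c/\log2\approx0.12$.

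For \textbf{Point 1}, fix $\gamma>0$ and $l^*\ge1$. Take $\Pr(J>l)=l^{-\gamma}/2$ for $l\ge1$, and let $T=+$ exactly when $J\le l^*$. Then $S$ is bounded and strictly increasing, and $R_{Bayes}(l)=C_0+(c/2)l^{-\gamma}$. Accuracy rises strictly up to $l^*$ and falls strictly afterwards.

For \textbf{Point 2}, let $T$ be fair and $J\in\{1,\dots,L\}$. For type $-$, let $J$ be uniform. For type $+$, let $\Pr(J>l\mid T=+)=(1-l/L)^{\nu+1}$ with $\nu>0$, which discretizes the position weights $(1-l/L)^\nu$. Then $\Acc$ is strictly concave on $[0,L]$. Its maximizer is within $1$ of $L\bigl(1-(4\nu+4)^{-1/\nu}\bigr)$, which increases as $\nu$ decreases.

\section{Conclusion and Discussions}

\subsection{Conclusion}

Longer context never raises the Cross Entropy of the Bayes Model. Among nontrivial token-wise decoders, the same holds for exact-match error only at temperature one. To read a drop in accuracy as Approximation Loss, one can therefore evaluate by untruncated sampling at temperature one, where every drop is a valid certificate. Under greedy decoding, one should check that the error more than doubles and then apply \eqref{eq:cert}.

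\subsection{Limitations and Future Work}

Our results are worst-case statements about population accuracies. They do not show that decoding causes the drops observed in real models. If the full context is known to determine the answer, the Bayes Model makes no errors there under the usual decoders. Any error then shows Approximation Loss, whether or not the curve falls. The pretraining results of \citet{shi} concern Cross Entropy and are unaffected.

We do not treat partial-credit metrics or rules that vary with the position or the prefix. For $\tau>1$ we prove that $\Drop$ is positive but do not find its value. The set of complete accuracy curves is determined here only for greedy decoding.

\appendix

\section{Derivation for the Uniqueness of Temperature One}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\textbf{Step 0. Reduction to convexity.}
The laws $P_l$ form a martingale. Conversely, any mixture $P=\lambda P'+(1-\lambda)P''$ is realized by one context bit that selects the component. By Jensen's inequality, $\rho$ is therefore context-monotone if and only if $A$ is convex on the interior of $\Delta(\V^m)$ for every $m$.

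Put $g_i(p)=p_i\rho_i(p)$, $a(p)=\sum_ig_i(p)$ and
\[
F_y(P)=\prod_{t=1}^m g_{y_t}\bigl(P(\cdot\mid y_{<t})\bigr),\qquad\text{so that } A=\sum_yF_y .
\]
If $\rho$ is constant, $A$ is linear. If $a\equiv1/|\V|$, summing from the last token backwards gives $A\equiv|\V|^{-m}$. If $\rho(p)=p$, then $A(P)=\sum_yP(y)^2$. All three are convex. In Steps 1 to 3, let $\rho$ be context-monotone and nontrivial.

\medskip\noindent\textbf{Step 1. Each $F_y$ is convex.}
At the uniform distribution $a=1/|\V|$. Since $\rho$ is nontrivial, there are $p^+,p^-\in\Delta^\circ$ with $a(p^+)>a(p^-)>0$. Extend the answer by $n$ independent tokens, with law $p^+$ if the answer is $y$ and $p^-$ otherwise. The extended law is linear in $P$, has full support, and has accuracy
\[
F_y(P)\,a(p^+)^n+\bigl(A(P)-F_y(P)\bigr)\,a(p^-)^n .
\]
Dividing by $a(p^+)^n$ and letting $n\to\infty$ shows that $F_y$ is a pointwise limit of convex functions. The case $m=1$ shows that each $g_i$ is convex on $\Delta^\circ$. Hence $g_i$ is locally Lipschitz and differentiable almost everywhere.

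\medskip\noindent\textbf{Step 2. A closed loop forces a single elasticity.}
Call $(i,p,v)$ a \emph{probe} if $p\in\Delta^\circ$, the function $g_i$ is positive and differentiable at $p$, $\sum_jv_j=0$, and $v_i=p_i$. Its \emph{elasticity} is the directional derivative $\partial_v\log g_i(p)$. Probes exist because $a>0$ and the $g_i$ are continuous.

Suppose two probes have elasticities $\kappa_1>\kappa_2$. Let $m=4n$, and let $\delta_0,\dots,\delta_m$ move in steps of size $1/(2n)$ through four legs,
\[
0\to\tfrac12\to0\to-\tfrac12\to0 .
\]
Let $(y_t,p^t,v^t)$ be the first probe on legs one and three, and the second probe on legs two and four. Write $\kappa(t)$ for its elasticity. For $s\in[-1,1]$ define $P^{(s)}$ by
\[
P^{(s)}(\cdot\mid y_{<t})=p^t+\frac{s(\delta_t-\delta_{t-1})}{1+s\delta_{t-1}}\,v^t ,
\]
with uniform conditionals after all other prefixes. These laws have full support for large $n$.

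Let $u_t=\prod_{j\le t}p^j_{y_j}$. Using $v^t_{y_t}=p^t_{y_t}$, induction on $t$ gives
\[
P^{(s)}(y_{\le t})=u_t(1+s\delta_t),\qquad
P^{(s)}(y_{<t}\,j)=u_{t-1}\bigl[(1+s\delta_{t-1})p^t_j+s(\delta_t-\delta_{t-1})v^t_j\bigr].
\]
So $P^{(s)}$ is affine in $s$, and $P^{(0)}$ is the midpoint of $P^{(1)}$ and $P^{(-1)}$.

Only two probes occur, so the first-order errors below are uniform in $t$. The main terms form Riemann sums, and
\[
\log\frac{F_y(P^{(s)})}{F_y(P^{(0)})}
=\sum_{t=1}^{4n}\Bigl[\kappa(t)\frac{s(\delta_t-\delta_{t-1})}{1+s\delta_{t-1}}+o(1/n)\Bigr]
\longrightarrow(\kappa_1-\kappa_2)\Bigl[\log\bigl(1+\tfrac s2\bigr)+\log\bigl(1-\tfrac s2\bigr)\Bigr].
\]
For both $s=1$ and $s=-1$ the limit is $(\kappa_1-\kappa_2)\log(3/4)<0$. This contradicts Step 1. Hence all probes have the same elasticity $\kappa$.

\medskip\noindent\textbf{Step 3. Solving for the decoder.}
The tangent vectors with $v_i=p_i$ span the tangent space of the simplex. So $\log g_i-\kappa\log p_i$ has zero gradient almost everywhere on the open set $\{g_i>0\}$. It is locally Lipschitz there, hence locally constant. Every positive level set of the continuous function $g_i/p_i^\kappa$ is thus open and closed in $\Delta^\circ$. By connectedness, $g_i=c_ip_i^\kappa$ on $\Delta^\circ$ for a constant $c_i\ge0$.

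Normalization gives $\sum_ic_ip_i^{\kappa-1}=1$. If $\kappa=1$, then $\rho$ is constant, which we excluded. Otherwise, differentiating along $\mathbf 1_i-\mathbf 1_j$ gives $c_ip_i^{\kappa-2}=c_jp_j^{\kappa-2}$ for all $i,j$ and $p$. Some $c_i$ is positive, so all are. Since $p_i/p_j$ varies for $i\ne j$, we get $\kappa=2$ and equal constants, which must be $1$. Thus $\rho(p)=p$.

\medskip\noindent\textbf{Step 4. Geometric decay.}
If $\rho$ is not context-monotone, Step 0 gives a positive task with one context bit and some answer length $m_0$, such that $\Acc(1)=r\Acc(0)$ with $0<r<1$. Concatenate the answers of $n$ independent copies, and let $X_l$ be the bit of copy $l$. Since $A(P\otimes P')=A(P)A(P')$, each visible bit multiplies the accuracy by $r$.
\end{proof}

\paragraph{Decoders that search or vote.}
Consider any procedure that maps $P\in\Delta(\V^m)$ to a random answer, and outputs $y$ with probability $1-o(1-P(y))$ as $P(y)\to1$. Beam search, the likeliest of $n\ge2$ samples, and a vote among $n\ge3$ samples all qualify. If context never hurts the procedure, its accuracy $A$ is convex, so
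\[
1-\epsilon+\epsilon P(y)-o(\epsilon)\le A\bigl((1-\epsilon)\mathbf 1_y+\epsilon P\bigr)\le1-\epsilon+\epsilon A(P).
\]
Hence $A(P)\ge\max_yP(y)$. Context can therefore hurt every such procedure that does not always return a most probable answer.

\section{Derivation for the Exact Worst-Case Drop}

We use the following observation repeatedly. Answers of probability at most $|\V|^{-n}$ contribute at most $|\V|^{-n}$ to $A(P)$ in total, because $P^\rho$ has mass one.

\begin{proof}[Proof of Theorem~\ref{thm:drop}]
\textbf{Step 1. Lower bound.}
Draw $\hat Y$ from $P_l^\rho$ using fresh randomness. Put $x=P_{l'}(\hat Y)$ and $z=xP_{l'}^\rho(\hat Y)$. Then $(x,z)\in\Gamma_\rho$, so $(\E x,\E z)\in\overline{\mathrm{conv}}\,\Gamma_\rho$. The martingale property gives $\E x=\Acc(l)$, and $z\le A(P_{l'})$. Hence $\Acc(l')\ge\E z\ge f_\rho(\Acc(l))$.

\medskip\noindent\textbf{Step 2. Construction for a confident decoder.}
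Take a finite convex combination $(a,b)=\sum_{k=1}^K\lambda_k(x_k,z_k)$ of points of $\Gamma_\rho$, where $(x_k,z_k)$ comes from a law $P^k$ and a word $y^k$. We may assume all $x_k>0$, since $(0,0)$ is a limit of points given by uniform laws.

Let the template $y^*$ consist of $n$ repetitions of $y^1\cdots y^K$, followed by $0^n$. The query is empty. The context item is $X_1=(k,J)$, with $k\sim\lambda$ and an independent $J$ uniform on $\{1,\dots,n\}$.

Given $(k,J)$, the answer follows $y^*$ deterministically, except inside the copy of $y^k$ in repetition $J$. There it uses the conditionals of $P^k$ along $y^k$. Once it leaves $y^*$, all later tokens are uniform. Under both $P_0$ and $P_1$, every answer other than $y^*$ has probability at most $|\V|^{-n}$. Since $\rho(\mathbf 1_i)=\mathbf 1_i$, the template contributes $z_k$ given $(k,J)$. So $\Acc(1)\to b$ as $n\to\infty$.

Without the context, $P_0(y^*)=a>0$. Let $s_t$ be the probability under $P_0$ of first leaving $y^*$ at step $t$. Then $s_t\le1/n$ and $\sum_ts_t\le1$. The conditional probability of leaving at step $t$ is at most $s_t/a$. By confidence, there are $\epsilon_n\to0$ such that the decoder leaves $y^*$ with probability at most $\sum_t\epsilon_ns_t/a\le\epsilon_n/a$. So $\Acc(0)\to a$.

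Every point $(a,f_\rho(a))$ is thus a limit of attainable pairs. Now let $X_1$ also reveal $Y$ when an independent coin of chosen bias lands heads. This keeps $\Acc(0)$ fixed and raises $\Acc(1)$ to any value up to $1$.

The description of the closure follows, and with it $\Drop(\rho)=\sup_{\Gamma_\rho}(x-z)$. For the uniform law on $\{0,1\}$ with $m=1$, one of the two tokens is output with probability at most $1/2$. This gives a point with $x-z\ge1/4$.

\medskip\noindent\textbf{Step 3. Values for particular decoders.}

\emph{Greedy.} If $P(y)>1/2$, every conditional along $y$ exceeds $1/2$, so $P^\rho(y)=1$. Thus $z\ge\max\{2x-1,0\}$ on $\Gamma_\rho$. Also $\Gamma_\rho$ contains $(1,1)$ and all $(x,0)$ with $x<1/2$.

\emph{Temperature $\tau<1$.} Since $\sum_{j\ne i}p_j^\beta\le(1-p_i)^\beta$, we have $\rho_i(p)\ge r_\beta(p_i)$. For $x,x'>0$, put $u=(1-x)/x$ and $u'=(1-x')/x'$. Then
\[
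\frac1{r_\beta(x)r_\beta(x')}=1+u^\beta+u'^\beta+(uu')^\beta\le1+(u+u'+uu')^\beta=\frac1{r_\beta(xx')}.
\]
So $P^\rho(y)\ge r_\beta(P(y))$, with equality for $m=1$ and two-point support. This identifies $f_\rho$ and $\Drop(\rho)$. As $\beta\downarrow1$, $r_\beta(x)\to x$ uniformly.

\emph{Top-$p$ and min-$p$.} With the stated thresholds, every token of probability above $1/4$ is kept. So $x>1/4$ implies $z\ge x^2$. Hence $x-z\le1/4$ on all of $\Gamma_\rho$.

\emph{Temperature $\tau=1$.} Here $A(P)=\sum_yP(y)^2$ is convex on the closed simplex.

\emph{Temperature $\tau>1$.} Choose $\epsilon$ with $n\epsilon^\beta=\log4$, so that $n\epsilon\to0$. Let $m=2n+1$ and let $X_1$ be a fair bit. The answer consists of zeros until its first $1$, and is uniform afterwards.
\begin{itemize}
\item If $X_1=0$, the first $1$ occurs at each of the first $n$ steps with conditional probability $2\epsilon$, and never later.
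\item If $X_1=1$, the first $1$ occurs at step $n+1$.
\end{itemize}
Only $0^m$ contributes to the accuracy in the limit. Under $P_0$, the conditional probability of a first $1$ is $\epsilon(1+o(1))$ uniformly over the first $n$ steps, and is $1/2+o(1)$ at step $n+1$. Therefore
\[
\Acc(0)\to\tfrac12\cdot\tfrac14\cdot\tfrac12=\tfrac1{16},\qquad\Acc(1)\to\tfrac12\cdot4^{-2^\beta}.
\]
The difference tends to $1/32$ as $\beta\uparrow1$.
\end{proof}

\section{Derivation for Greedy Error Curves and Approximation Loss}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
\textbf{Step 1. Attainable curves.}
Necessity is the bound $\Acc(l')\ge2\Acc(l)-1$ of Theorem~\ref{thm:drop}. For sufficiency put $b_l=\min_{j\le l}e_j$. Then $b_l$ is nonincreasing and $b_l\le e_l\le\min\{1,2b_l\}$.

Let $\xi_1,\dots,\xi_L$ be independent bits with means $\theta_l\in(0,1)$. For small $\eta>0$, define a bit $B$ by
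\[
\Pr(B=0\mid\xi_1,\dots,\xi_L)=\tfrac12+\sum_{j=1}^L\eta^{L+1-j}(\xi_j-\theta_j).
\]
Conditioning only on $\xi_1,\dots,\xi_l$ truncates the sum at $j=l$. Its last term dominates for small $\eta$, so the conditional probability is above $1/2$ if $\xi_l=1$ and below $1/2$ if $\xi_l=0$. The answer is $Y=(B,U_B)$, where $U_0,U_1$ are uniform on $\V^n$ and independent of each other and of $(B,\xi)$.

Independently, choose stages $T_1\le\dots\le T_L$ in $\{0,1,2\}$ with
\[
\Pr(T_l=0)=\max\{2b_l-1,0\},\qquad\Pr(T_l=2)=\max\{1-2b_l,0\}.
\]
These marginals increase stochastically, so the quantile coupling provides such a sequence. The item $X_l$ contains $\xi_l$ and $T_l$. It also contains $U_0$ if $T_l\ge1$, and $Y$ if $T_l=2$.

As $n\to\infty$ and $\eta\to0$, the greedy accuracy in stages $0,1,2$ tends to $0$, $\theta_l/2$ and $1$ respectively. The error at length $l$ therefore tends to
\[
\Pr(T_l=0)+(1-\theta_l/2)\Pr(T_l=1).
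\]
This equals $b_l$ at $\theta_l=1$ and $\min\{1,2b_l\}$ at $\theta_l=0$. The $\theta_l$ can be chosen separately, so all the $e_l$ are approached simultaneously.

\medskip\noindent\textbf{Step 2. Lower bound on Approximation Loss.}
Let $\hat y$ be the model's greedy output at length $l$, and let $G$ be the event $Q_{l'}(\hat y)\le1/2$. Outside $G$, the output at length $l'$ is again $\hat y$. Hence
\[
\Pr(G,\,Y=\hat y)\ge e'-e,\qquad\Pr(G,\,Y\ne\hat y)\le e .
\]
Put $t=e/e'<1/2$. Let $\phi(y)=2(1-t)$ for $y=\hat y$, and $\phi(y)=2t$ otherwise. On $G$ we have $\sum_yQ_{l'}(y)\phi(y)\le1$. Gibbs' inequality then gives $D_{KL}(P_{l'}\|Q_{l'})\ge\sum_yP_{l'}(y)\log\phi(y)$ on $G$. Off $G$ the divergence is nonnegative.

Since $\log(2(1-t))>0>\log(2t)$, we obtain, with $0\log0=0$,
\[
L_{Approx}(l')\ge(e'-e)\log(2(1-t))+e\log(2t)=e'\bigl(\log2-h(t)\bigr).
\]

\medskip\noindent\textbf{Step 3. Sharpness.}
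Let $P^{[x]}$ give the answer $0^{n+1}$ with probability $x$, and otherwise a $1$ followed by $n$ uniform tokens. Let $X_1$ be a bit with mean $e'$. Set $P_1=P^{[1-t]}$ if $X_1=1$, and $P_1=P^{[1]}$ if $X_1=0$. Then $P_0=P^{[1-e]}$.

Let the model be exact, except that $Q_1=P^{[1/2-\eta]}$ when $X_1=1$. Its errors at lengths $0$ and $1$ are $e$ and $e'(1-t|\V|^{-n})$. As $n\to\infty$ and $\eta\to0$, the second tends to $e'$ and $L_{Approx}(1)\to e'(\log2-h(t))$.
\end{proof}

\section{Derivation for Accuracy Drop against Bayes Risk}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We compare the Hessian of $A$ with that of the entropy.

\medskip\noindent\textbf{Step 0. Notation.}
Let $P$ have full support, let $\sum_yW(y)=0$, and consider the line $P+sW$. Primes denote derivatives at $s=0$. For a prefix $w$, let $P(w)$ and $W(w)$ be the sums over its completions, and put $\delta(w)=W(w)/P(w)$. Under $P$, $\delta(Y_{\le t})$ is a martingale started at $0$, and
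\[
H''=-I,\qquad I:=\sum_yW(y)^2/P(y)=\E_P\,\delta(Y)^2 .
\]
Let $q(w)$ be the probability that the decoder produces the prefix $w$. At a prefix $w$ shorter than $m$, write $p_i=P(wi)/P(w)$, $\rho_i=\rho_i(p)$, $d_i=\delta(wi)-\delta(w)$, and
\[
\sigma_w^2=\sum_ip_id_i^2,\qquad\mu=\sum_i\rho_id_i,\qquad v_w=\sum_i\rho_i(d_i-\mu)^2,\qquad\omega_w=1-\sum_i\rho_i^2 .
\]
Sums over $w$ range over these prefixes. Orthogonality of martingale increments and a telescoping sum give, respectively,
\begin{equation}\label{eq:sums}
\sum_wP(w)\sigma_w^2=I,\qquad\sum_wq(w)^2\omega_w=1-\sum_yq(y)^2\le1 .
\end{equation}

\medskip\noindent\textbf{Step 1. An estimate independent of answer length.}
Since $\beta\ge1$, we have $\rho_j\le(p_j/\max_ip_i)^\beta\le p_j/\max_ip_i$. Also $v_w\le\sum_j\rho_jd_j^2$. Hence
\begin{equation}\label{eq:local}
v_w\max_ip_i\le\sigma_w^2 .
\end{equation}
The derivative $\rho_i'=\beta\rho_i(d_i-\mu)$ is $\beta$ times the covariance, under $\rho$, of $d$ and the indicator of $i$. So $(\rho_i')^2\le\beta^2\rho_i(1-\rho_i)v_w$, and \eqref{eq:local} gives $\sum_ip_i(\rho_i')^2\le\beta^2\sigma_w^2\omega_w$.

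Suppose numbers $b(wi)$ satisfy $\sum_iP(wi)b(wi)^2\le B^2$ for every $w$. Cauchy--Schwarz in $i$, and then in $w$ using \eqref{eq:sums}, yields
\begin{equation}\label{eq:cs}
\sum_wq(w)\sum_iP(wi)\,|\rho_i'\,b(wi)|\le\beta B\sum_wq(w)\sqrt{\omega_wP(w)\sigma_w^2}\le\beta B\sqrt I .
\end{equation}

\medskip\noindent\textbf{Step 2. First derivative.}
Let $A_w\in[0,1]$ be the accuracy on the conditional law after $w$, with $A_y=1$ for complete answers. Put $M_w=(P(w)+sW(w))A_w$. Then $M_w=\sum_i\rho_iM_{wi}$ for all small $s$, and $M=A$ at the empty prefix. Differentiating and unrolling the recursion gives
\[
A'=\sum_yq(y)W(y)+\sum_wq(w)\sum_iP(wi)\rho_i'A_{wi}.
\]
The first sum is at most $\sum_y|W(y)|\le\sqrt I$ in absolute value. By \eqref{eq:cs} with $B=1$, we get $|A'|\le(1+\beta)\sqrt I$.

The conditional law after $w$ has velocity $P(\cdot\mid w)(\delta(\cdot)-\delta(w))$. Applying the same bound to it gives $(A_w')^2\le(1+\beta)^2\Var(\delta(Y)\mid w)$. So $b(wi)=A_{wi}'$ is admissible in \eqref{eq:cs} with $B=(1+\beta)\sqrt I$.

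\medskip\noindent\textbf{Step 3. Second derivative.}
Since $M_y''=0$ for complete answers,
\[
A''=\sum_wq(w)\sum_i\bigl(2\rho_i'M_{wi}'+\rho_i''M_{wi}\bigr),\qquad M_{wi}'=P(wi)\bigl(\delta(wi)A_{wi}+A_{wi}'\bigr).
\]
The vector $\rho$ is the softmax of the logits $\beta\log(P(wi)+sW(wi))$. Their first two derivatives are $\beta\delta(wi)$ and $-\beta\delta(wi)^2$. Hence
\[
\rho_i''=\beta^2\rho_i\bigl((d_i-\mu)^2-v_w\bigr)-\beta\rho_i\Bigl(\delta(wi)^2-\sum_j\rho_j\delta(wj)^2\Bigr).
\]
Put $\bar\delta=\delta(w)+\mu$. Then $d_i-\mu=\delta(wi)-\bar\delta$ and $\sum_j\rho_j\delta(wj)^2=v_w+\bar\delta^2$, so
\[
2\rho_i'\delta(wi)+\rho_i''=\rho_i\bigl[(\beta^2+\beta)(d_i-\mu)^2-(\beta^2-\beta)v_w\bigr].
\]
Therefore $A''=(\beta^2+\beta)\Sigma_1-(\beta^2-\beta)\Sigma_2+2\Sigma_3$, where
\begin{gather*}
\Sigma_1=\sum_{w,i}q(w)P(wi)\rho_i(d_i-\mu)^2A_{wi},\qquad
\Sigma_2=\sum_{w,i}q(w)P(wi)\rho_iv_wA_{wi},\\
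\Sigma_3=\sum_{w,i}q(w)P(wi)\rho_i'A_{wi}' .
\end{gather*}
By \eqref{eq:sums} and \eqref{eq:local}, both $\Sigma_1$ and $\Sigma_2$ lie in $[0,I]$. By Step 2, $|\Sigma_3|\le\beta(1+\beta)I$. Thus
\[
-4\beta^2I\le A''\le6\beta^2I .
\]
So $A-4\beta^2H$ and $-A-6\beta^2H$ are convex on the interior of the simplex. Each term $P(y)P^\rho(y)$ is continuous where $P(y)>0$ and is bounded by $P(y)$, so $A$ is continuous on the closed simplex. Convexity therefore extends to the boundary. Jensen's inequality for the martingale $P_l$ gives both bounds.

\medskip\noindent\textbf{Step 4. Matching example.}
Let $\beta\ge2$ and use the laws $P^{[x]}$ of Appendix C, for which $A(P^{[x]})\to x\,r_\beta(x)$ as $n\to\infty$. A fair bit selects $x=1/2$ or $x=1/2+1/\beta$. The mean $\bar x=1/2+1/(2\beta)$ satisfies $\bar x\le3/4$ and $\beta\log\frac{\bar x}{1-\bar x}\ge2$.

With the bit visible, the limiting accuracy is at most $\frac12(\frac14+\frac12+\frac1\beta)=\bar x-\frac18$. The limiting drop is therefore at least
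\[
\frac18-\bar x\bigl(1-r_\beta(\bar x)\bigr)\ge\frac18-\frac{3}{4(1+\exp(2))}>\frac1{30}.
\]
The decrease in Bayes Risk is the mutual information between the bit and $Y_1$. It is at most $\frac12D_{KL}\bigl(\mathrm{Ber}(\frac12+\frac1\beta)\,\|\,\mathrm{Ber}(\frac12)\bigr)\le2/\beta^2$, by the $\chi^2$ bound on divergence.

Finally, let $X_1$ reveal the bit with probability $\lambda=\min\{1,\beta^2\varepsilon/2\}$, and be blank otherwise. Both the drop and $\Delta R$ are multiplied by $\lambda$. For large $n$, this gives $\Delta R\le\varepsilon$ and a drop of at least $\lambda/30\ge\frac1{60}\min\{1,\beta^2\varepsilon\}$.
\end{proof}

\section{Related Work}\label{app:related}

\subsection{Longer Context Can Hurt Language Models}

\citet{levy} and \citet{ruler} measure the loss of accuracy on long inputs. \citet{shi} attribute it to Approximation Loss, and \citet{uzunoglu} study how long training contexts change what a model stores in its weights. These accounts place the effect in the trained model, whereas the model in our examples is exact. \citet{velickovic} show that perplexity can fail to track correctness for Transformers. In open-ended generation, \citet{roush} find no effect of input length on the quality gap between samplers, which is a reason not to read our worst cases as typical.

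\subsection{Decoding from the True Distribution}

The closest quantitative result is the regret analysis of classifier chains by \citet{dwh}. Greedy search finds any answer of probability above $1/2$, and its worst-case regret against the mode approaches $1/2$. We use the first fact, and the inequality $e_{l'}\le2e_l$ follows quickly from it. The new parts of Theorem~\ref{thm:greedy} are that this inequality is the only constraint on a whole curve, and the sharp bound \eqref{eq:cert}.

\citet{trauger} determine when greedy, lookahead and temperature decoders are optimal for a fixed distribution. They show that temperature one is consistent for Cross Entropy and is not consistent for exact match. Theorem~\ref{thm:unique} singles it out for exact match by a different property. Suboptimality alone does not imply harm from context: sampling at temperature one has regret up to $1/4$ and no drop at all. Theorem~\ref{thm:drop} shows that for a confident decoder, context can bring out the whole of its worst-case regret.

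\subsection{The Value of Information}

The link between valuable information and convexity in the posterior goes back to \citet{blackwell}. Optimizing over information structures through convex hulls is the method of \citet{kg}. We use both ideas.

The closest uniqueness theorem is due to \citet{whitmeyer}. With three or more states, a distortion of the posterior under which information never hurts must be constant or the identity on the interior of the simplex. Theorem~\ref{thm:unique} has the same shape. His hypothesis ranges over all decision problems, with a best response to the distorted belief. Ours fixes the exact-match payoff and allows any randomized rule. For a single token this does not give uniqueness, as temperatures above one show. In our setting uniqueness comes from applying the rule repeatedly along the answer.

\end{document}
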